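# Obstructing Intersectional Classification via Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned representations often encode several sensitive properties, which we would like to hide both in the full data and within subclasses. Our input is a point set in $\mathbb{R}^d$ with $k$ linearly separable binary properties, in which each of the $2^k$ labels occurs at least $m$ times. Haghighatkhah, Meulemans, Speckmann, Urhausen, and Verbeek proved that one projection can eliminate the strict linear separability of *one* property while preserving the others. We show that one projection does so for *any $t$ properties at once*. It forces $\lceil m/(d-k+t)\rceil$ misclassifications for each of them, which is optimal for all values of the parameters.

We then answer their question on subclasses by determining the exact worst-case number of projections for every family of classification tasks on the $t$ sensitive properties. For fixed $j\ge1$, hiding all $t$ properties in all subclasses defined by $j$ of the others takes $\Theta(\log t)$ projections, although there are $\Theta(t^{j+1})$ such tasks. Finally, we prove an asymptotically tight trade-off between the number of projections and the number of misclassifications.

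**Keywords:** projection, classification, intersectionality, covering arrays

## 1 Introduction

A vector representation of people or words typically reveals gender, race, and age along with the information it was built to carry. Projection is a simple way to suppress such properties. Each projection discards a dimension, so we want to use few of them. At the same time, the list of things to hide can be long. A model may be fair with respect to each property and still be unfair on their intersections [12], and the number of intersections grows quickly.

Haghighatkhah *et al.* [5] introduced a geometric model for this problem. Their main theorem [5, Theorem 6] concerns points in general position with $k$ strictly linearly separable properties that use all $2^k$ labels. It gives a single projection that keeps separating hyperplanes for $k-1$ properties and forces at least one error for the remaining property. They ask under which conditions a property can also be hidden within specific subclasses, or within all of them.

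Later work improved the number of errors for a single property, with nothing to preserve. If both classes have at least $m$ points, then aligning their Tukey medians forces $\lceil m/(d+1)\rceil$ errors, and no single projection can guarantee more than $\lceil m/d\rceil$ [4]. The methods LEACE [1] and SPLINCE [7] give a different kind of guarantee, which concerns convex loss functions. They remove the entire cross-covariance between the data and the sensitive properties, which in general costs one dimension per property. Applied to a list of binary tasks, all these results spend one projection per task in general. We show that far fewer suffice to obstruct linear separability, and we determine how many.

**Problem statement.** We follow the notation of [5]. We are given a finite set $P\subset\mathbb{R}^d$ with strictly linearly separable properties $a_1,\dots,a_k\colon P\to\{-1,1\}$. The *label* of $p$ is $(a_1(p),\dots,a_k(p))$. The input is *$m$-complete* if each of the $2^k$ labels occurs at least $m\ge1$ times. This implies $d\ge k$. We do not assume general position.

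The properties $a_1,\dots,a_t$, where $1\le t\le k$, are *protected*. The others are *preserved* and come with strictly separating hyperplanes $H_{t+1},\dots,H_k$. We write $H^*$ for the intersection of these hyperplanes ($H^*=\mathbb{R}^d$ if $t=k$), and we set
$$D=d-k+t.$$
Using $r$ projections means projecting along an $r$-dimensional linear subspace $W$. This is *separation preserving* if $W$ is parallel to $H^*$. We identify a linear *classifier* for the projected points with an affine function $f$ on $\mathbb{R}^d$ that is constant along $W$.

Let $\Sigma=\{-1,1\}^t$. The *group* of $p$ is $(a_1(p),\dots,a_t(p))\in\Sigma$, and $P_U$ consists of the points whose group lies in $U\subseteq\Sigma$. A *task* is a pair $(U,V)$ of disjoint nonempty subsets of $\Sigma$. The *errors* of $f$ on this task are the points of $P_U$ with $f\le0$ and the points of $P_V$ with $f\ge0$. Counting ties as errors is harmless, since a classifier that assigns its boundary to one class can be shifted slightly. We say that $W$ *forces $e$ errors* on a family of tasks if every classifier makes at least $e$ errors on every task in the family. Forcing one error is the same as eliminating strict linear separability.

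A *pattern of size $j$* is a subset of $\Sigma$ obtained by fixing $j$ coordinates. It describes a subclass of the data. For $0\le j<t$, let $\mathcal F_j$ consist of all tasks
$$\bigl(S\cap\{\sigma_i=1\},\ S\cap\{\sigma_i=-1\}\bigr),$$
where $S$ is a pattern of size $j$ that does not fix coordinate $i$. Thus $\mathcal F_0$ asks to classify the protected properties in the full data, and $\mathcal F_j$ asks to do so within subclasses. Let $\mathcal G_j\subseteq\mathcal F_j$ consist of the tasks with $i=1$. We write $CH$ for the convex hull, and logarithms have base 2.

**Contributions and organization.** In Section 2 we show that a single separation preserving projection forces $\lceil m/D\rceil$ errors on all of $\mathcal F_0$, and that this number is optimal (Theorem 4 and Lemma 5). The main theorem of [5] is the case $t=m=1$, and the case $k=t=1$ closes the gap in [4].

In Section 3 we determine the worst-case number of projections needed to force an error on an arbitrary family of tasks (Theorem 7). For $\mathcal G_j$ it equals a covering array number. For $\mathcal F_j$ with fixed $j\ge1$ it is $\Theta(\log t)$.

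In Section 4 we ask for $2^{t-s}m/D$ errors, where $\log t\le s\le t$. We show that this takes $\Theta(t/s)$ projections for $\mathcal F_0$, and
$$\Theta\bigl((t/s)^{j+1}+(t/s)^j\log t\bigr)$$
projections for $\mathcal F_j$ with fixed $j\ge1$ (Theorem 14). Appendix A contains the proofs of Lemmas 5 and 9.

## 2 Simultaneous obstruction

The hyperplanes $H_{t+1},\dots,H_k$ cut $\mathbb{R}^d$ into $2^{k-t}$ open *cells*. In an $m$-complete input, every group has at least $m$ points in every cell. Our first lemma is the orthant argument of [5].

**Lemma 1.** *The flat $H^*$ has dimension $D$. If a finite set $Q$ has a point in every cell, then $CH(Q)$ meets $H^*$.*

*Proof.* There is nothing to prove if $t=k$. Otherwise let $h=(h_{t+1},\dots,h_k)$, where $h_i$ is an affine function with zero set $H_i$. For every $v\ne0$, the function $v\cdot h$ is positive throughout some cell and negative throughout the opposite cell. It is therefore not constant, so the normals of the hyperplanes are linearly independent. It is also not positive on all of $Q$, so $0\in CH(h(Q))=h(CH(Q))$. ∎

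To force many errors we align deep points of the classes, as in [4]. We find these points inside $H^*$, using the center transversal theorem.

**Theorem 2** ([3, 15]). *Let $X_1,\dots,X_b$ be finite multisets in $\mathbb{R}^D$, where $1\le b\le D$. There is a $(b-1)$-dimensional flat such that every closed halfspace containing it contains at least $|X_i|/(D-b+2)$ points of each $X_i$.*

**Lemma 3.** *Let $P$ be $m$-complete, and let $U_1,\dots,U_b\subseteq\Sigma$, with $b\ge2$, each contain at least $M$ groups. Then at most $b-1$ separation preserving projections force $Mm/D$ errors on all tasks $(U,V)$ for which each of $U$ and $V$ contains one of the sets $U_i$.*

*Proof.* For each $i$, choose $Mm$ disjoint subsets of $P_{U_i}$, each with one point in every cell. By Lemma 1, the convex hull of each subset contains a point of $H^*$. Choosing one such point per subset gives a multiset $X_i\subset H^*$ of size $Mm$.

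If $b\le D$, let $A\subseteq H^*$ be the flat given by Theorem 2. Otherwise let $A=H^*$. In both cases $\dim A\le b-1$. We project along the subspace $W$ of directions of $A$.

Every classifier $f$ has a constant value $c$ on $A$. Suppose that $c\le0$. The set $\{x\in H^*\mid f(x)\le c\}$ is either $H^*$ or a closed halfspace of $H^*$ that contains $A$. Hence it contains at least $Mm/D$ points of each $X_i$. Each of these points is a convex combination of its own subset, so that subset contains a point with $f\le0$. Taking $U_i\subseteq U$, we find $Mm/D$ errors. If $c\ge0$, we argue symmetrically with $U_i\subseteq V$. ∎

One pair of sets can serve many tasks. In particular, two opposite groups differ in every protected property.

**Theorem 4.** *For every $m$-complete input there is a separation preserving projection along a single unit vector after which, for each of $a_1,\dots,a_t$, every linear classifier makes at least $\lceil m/(d-k+t)\rceil$ errors.*

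*Proof.* Apply Lemma 3 with $M=1$ to $\{(1,\dots,1)\}$ and $\{(-1,\dots,-1)\}$. The flat $A$ is then a line, and the number of errors is an integer. ∎

The proof uses only two of the $2^t$ groups. Nonetheless, the other groups cannot be used to gain even one more error.

**Lemma 5.** *For all $d\ge k\ge t\ge1$ and $m\ge1$ there is an $m$-complete input in general position in $\mathbb{R}^d$ such that, after any single separation preserving projection, some protected property has a classifier with at most $\lceil m/(d-k+t)\rceil$ errors.*

**Computation.** To force one error we need no center transversal. By linear programming we find points $x_+,x_-\in H^*$ in the convex hulls of the two opposite groups, and we project along $x_+-x_-$.

If $P$ is in general position and $m\ge d+1$, we can choose $x_+$ and $x_-$ in the interiors of these hulls, by applying Lemma 1 to one interior point of the hull of each relevant label. The projection then eliminates non-strict separability as well. Some such assumption is needed when $t\ge2$: every projection of the square $\{-1,1\}^2$ to a line leaves one of the two coordinate properties non-strictly separable.

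## 3 Obstruction in subclasses

We now turn to the question of [5] on subclasses. A subclass defined by a *preserved* property cannot be handled in general. Consider the points $(1,2)$, $(-1,1)$, $(1,-1)$, $(-1,-1)$, labeled by the signs of their coordinates, and let $H_2$ be the horizontal axis. A separation preserving projection keeps the second coordinate, which separates $a_1$ within the subclass $a_2=1$. For tasks defined by protected properties, however, there is an exact answer.

A partition of $\Sigma$ *merges* a family $\mathcal F$ of tasks if, for every $(U,V)\in\mathcal F$, some block meets both $U$ and $V$. Its *cost* is $\sum_B(|B|-1)$, where $B$ ranges over the blocks. The *merge number* $\mu(\mathcal F)$ is the least cost of a partition that merges $\mathcal F$.

Lemma 3 turns such a partition into projections. To show that no other choice of projections does better, we use a form of Reay's decomposition of positive bases [14]. We include the short proof.

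**Lemma 6.** *Let $Z\subseteq\mathbb{R}^P$ be a linear subspace in which every vector has coordinate sum zero. There are sets $B_1,\dots,B_\ell\subseteq P$ with $\sum_i(|B_i|-1)=\dim Z$ such that every nonzero $z\in Z$ has both a positive and a negative entry on some $B_i$.*

*Proof.* We use induction on $\dim Z$, the case $Z=\{0\}$ being trivial. The coordinate functionals that are nonzero on $Z$ sum to zero. Among them, choose a minimal nonempty set, indexed by $B_1$, that satisfies a linear dependency $\lambda$ on $Z$ with positive coefficients. Clearly $|B_1|\ge2$.

Every dependency on $B_1$ is a multiple of $\lambda$. Otherwise we could subtract a suitable multiple of it from $\lambda$ and obtain a nonzero nonnegative dependency with smaller support. Hence $Z'=\{z\in Z\mid z=0\text{ on }B_1\}$ has codimension $|B_1|-1$ in $Z$. Since $\lambda$ is positive, every $z\in Z\setminus Z'$ takes both signs on $B_1$. We obtain the remaining sets by applying the induction hypothesis to $Z'$. ∎

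**Theorem 7.** *Let $\mathcal F$ be any family of tasks.*

1. *For every $m$-complete input, at most $\mu(\mathcal F)$ separation preserving projections force $\lceil m/D\rceil$ errors on $\mathcal F$.*
2. *For all $k\ge t$ and $m\ge1$ there is an $m$-complete input in general position for which forcing even one error on $\mathcal F$ takes $\mu(\mathcal F)$ projections, whether separation preserving or not.*

*Proof.* For the first part, take a merging partition of least cost. For every block with at least two groups, apply Lemma 3 with $M=1$ to its groups. Let $W$ be the sum of the resulting subspaces. It is separation preserving and has dimension at most $\mu(\mathcal F)$. A classifier for $W$ is a classifier for each summand, so the bound on the errors follows.

For the second part, let $P$ consist of the vertices of a simplex in $\mathbb{R}^{m2^k-1}$, with $m$ vertices per label. All properties are strictly linearly separable. Suppose that a subspace $W$ of dimension $r$ forces an error on $\mathcal F$. By affine independence, the space
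$$Z=\Bigl\{z\in\mathbb{R}^P\ \Big|\ \sum_p z_p=0,\ \sum_p z_p\,p\in W\Bigr\}$$
has dimension at most $r$. Let $B_1,\dots,B_\ell$ be given by Lemma 6.

Consider a task $(U,V)\in\mathcal F$. The projections of $CH(P_U)$ and $CH(P_V)$ intersect, so some convex combinations of $P_U$ and of $P_V$ differ by a vector of $W$. Subtracting their coefficients gives a nonzero $z\in Z$ that is positive only on $P_U$ and negative only on $P_V$. Hence some $B_i$ meets both $P_U$ and $P_V$.

Choose a spanning tree on every $B_i$, and replace each point by its group. We obtain a graph on $\Sigma$ with at most $r$ edges. Its connected components merge $\mathcal F$ at cost at most $r$. Thus $r\ge\mu(\mathcal F)$. ∎

The *covering array number* $\mathrm{CA}(q,t)$ is the least size of a subset of $\{-1,1\}^t$ that meets every pattern of size $q$. We have $\mathrm{CA}(1,t)=2$ and $\mathrm{CA}(t,t)=2^t$. Moreover, $\mathrm{CA}(2,t)=(1+o(1))\log t$ [11, 13], and $\mathrm{CA}(q,t)=\Theta(\log t)$ for fixed $q\ge2$ [13].

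**Corollary 8.** *For $1\le j<t$ we have*
$$\mu(\mathcal G_j)=\mathrm{CA}(j,t-1)\qquad\text{and}\qquad \tfrac12\,\mathrm{CA}(j+1,t)\le\mu(\mathcal F_j)\le\mathrm{CA}(j+1,t)-1.$$

*Proof.* Let $T\subseteq\{-1,1\}^{t-1}$ meet every pattern of size $j$. The pairs $\{(1,\tau),(-1,\tau)\}$ for $\tau\in T$, together with singletons, merge $\mathcal G_j$ at cost $|T|$. Conversely, take a partition of cost $r$ that merges $\mathcal G_j$, and delete one group from every block. Exactly $r$ groups remain. Every pattern of size $j$ on the coordinates $2,\dots,t$ contains two groups of one block, and hence a remaining group. Thus $r\ge\mathrm{CA}(j,t-1)$.

The sides of the tasks in $\mathcal F_j$ are exactly the patterns of size $j+1$. One block that meets all of them therefore merges $\mathcal F_j$. Conversely, the non-singleton blocks of a merging partition of cost $r$ contain at most $2r$ groups, and these groups meet all such patterns. ∎

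For example, two projections hide $a_1$ in all $2(t-1)$ subclasses defined by one other protected property. For subclasses defined by two others, $(1+o(1))\log t$ projections are sufficient and sometimes necessary. For all subclasses, the worst-case number is exactly $2^{t-1}$.

## 4 Forcing more errors

The guarantee $m/D$ is small compared to the size of the input when $t$ is large. We now determine how many projections a larger guarantee costs. Let $R_j(t,s)$ be the least $r$ such that, for all $k$, $d$, and $m$, every $m$-complete input with $t$ protected properties admits at most $r$ separation preserving projections that force $2^{t-s}m/D$ errors on $\mathcal F_j$. For $k=t$ and $n=2^tm$ points, this is $2^{-s}n/d$ errors.

Throughout this section $j$ is fixed, $t$ is sufficiently large in terms of $j$, and $s$ is an integer with $\log t\le s\le t$. We write $q=j+1$ and $K=t/s$. Hidden constants depend only on $j$.

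A family of patterns is a *$q$-cover* if every pattern of size $q$ contains a member of the family as a subset.

**Lemma 9.** *There is a $q$-cover by patterns of size at most $s$ with $O(K)$ members if $q=1$, and with $O(K^q+K^{q-1}\log t)$ members if $q\ge2$. Conversely, for any $t\ge q\ge2$ and $s'>0$, a $q$-cover by patterns of size at most $s'$ has at least $\bigl((t-q+2)/s'\bigr)^{q-1}\log(t-q+2)$ members.*

Together with Lemma 3, this gives an upper bound on $R_j(t,s)$. For the lower bound a simplex is no longer useful, since its dimension is so large that the required number of errors is always one. We use the following inputs instead.

For $I\subseteq\{1,\dots,t\}$ let $\chi_I(\sigma)=\prod_{i\in I}\sigma_i$. For $1\le L\le t$, let $Q_L$ contain, for every $\sigma\in\Sigma$, the point $(\chi_I(\sigma))_{1\le|I|\le L}$ with label $\sigma$. This input has $k=t$, $m=1$, and $D=d\le t^L$. Affine functions on $\mathbb{R}^d$ correspond to multilinear polynomials of degree at most $L$ on $\Sigma$. After $r$ projections, the classifiers form a subspace $E$ of these polynomials that has codimension $r$ and contains the constants.

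Our first lower bound uses hypercontractivity. Norms of functions refer to the uniform probability measure on $\Sigma$.

**Fact 10** ([2]). *If $g\colon\Sigma\to\mathbb{R}$ has degree at most $q$ and $\ell\ge2$, then $\|g\|_\ell\le(\ell-1)^{q/2}\|g\|_2$.*

**Lemma 11.** *If $r$ projections of $Q_q$ force $2^{t-s}/d$ errors on $\mathcal F_j$, then $r=\Omega(K^q)$.*

*Proof.* Let $\ell=(q+1)s$. Since $d\le t^q\le2^{qs}$, at least $2^{t-\ell}$ errors are forced. Within the polynomials of degree at most $q$, let $g_I$ be the orthogonal projection of $\chi_I$ onto $E^\perp$. The $\chi_I$ form an orthonormal basis, so $\sum_I\|g_I\|_2^2=r$. Hence some $I$ of size $q$ has $\|g_I\|_2^2\le r/\binom tq$.

Choose $i\in I$, and consider the task of classifying $a_i$ in the subclass where the other coordinates of $I$ equal $1$. There $\chi_I=\sigma_i$, so the classifier $\chi_I-g_I\in E$ errs only where $|g_I|\ge1$. Markov's inequality and Fact 10 give
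$$2^{-\ell}\le\Pr\bigl[|g_I|\ge1\bigr]\le\bigl(\ell^{q/2}\|g_I\|_2\bigr)^{\ell}.$$
Thus $r\ge\binom tq/(4\ell^q)=\Omega(K^q)$. ∎

For the logarithmic term we show that any successful choice of few projections gives rise to a small $q$-cover. We need two results from convex geometry.

**Fact 12.** *(a) For every convex body $Z=-Z$ in $\mathbb{R}^r$ there is an origin-centered ellipsoid $\mathcal E$ with $\mathcal E\subseteq Z\subseteq\sqrt r\,\mathcal E$* [10]. *(b) If the convex hull of $X\subset\mathbb{R}^r$ contains the unit ball, then the convex hull of some at most $2r$ points of $X$ contains the concentric ball of radius $1/(6r^2)$* [9, Theorem 1].

The argument has four steps.

1. We represent every task by a signed measure with small atoms. This is the duality behind hard-core measures [8].
2. We partition $\Sigma$, by the standard energy increment method, so that fixing one more coordinate barely changes the local averages of these measures.
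3. We assign to most parts a pattern of size $O(s)$, formed by the biased coordinates.
4. We select at most $2r$ of these patterns that form a $q$-cover.

**Lemma 13.** *Let $s\ge t/\log t$, $L=\lfloor\sqrt t\rfloor$, and $r\le(\log t)^q$. If $r$ projections of $Q_L$ force $2^{t-s}/d$ errors on $\mathcal F_j$, then there is a $q$-cover by at most $2r$ patterns of size at most $18s$.*

*Proof.* Since $t$ is large, we have $d\le t^L\le2^s$ and $2L\le s$. Hence at least $e=\lceil2^{t-2s}\rceil$ errors are forced.

*Step 1.* Let $U$ be a pattern of size $q$. Choose a pattern $\Lambda_U\supseteq U$ of size one, and obtain $V$ from $U$ by flipping the coordinate that $\Lambda_U$ fixes. Let $y=1$ on $U$ and $y=-1$ on $V$. One of $(U,V)$ and $(V,U)$ lies in $\mathcal F_j$, and $E=-E$. So every $f\in E$ satisfies $yf\le0$ on at least $e$ elements of $U\cup V$.

Consider the compact convex set of probability measures $\nu$ on $U\cup V$ whose atoms have mass at most $1/e$. One of them satisfies $\sum_\sigma\nu(\sigma)y(\sigma)f(\sigma)=0$ for all $f\in E$. Otherwise, by separation in the dual of $E$, some $f\in E$ would make this sum positive for every such $\nu$. That fails for the uniform measure on $e$ errors of $f$.

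Let $z_U=y\nu$, extended by zero to a signed measure on $\Sigma$. Then $|z_U|$ is a probability measure with atoms of mass at most $2^{2s-t}$, and $z_U\le0$ outside $U$. Since $E$ contains the constants, $z_U(\Sigma)=0$ and $z_U(\Lambda_U)=1/2$.

View the $z_U$ as functionals on the polynomials of degree at most $L$. They are nonzero and vanish on $E$, so their span has dimension between $1$ and $r$. Decreasing $r$ if necessary, we assume that the dimension is $r$. Among the $z_U$, choose a basis $b_1,\dots,b_r$ of the span whose determinant has the largest absolute value, and write $b=(b_1,\dots,b_r)$. By Cramer's rule, the coefficient vector $c_U$ of $z_U$ in this basis lies in $[-1,1]^r$. The indicator function of a pattern $C$ of size at most $L$ has degree at most $L$, so $z_U(C)=c_U\cdot b(C)$.

Let $\omega=\frac1r\sum_i|b_i|$. This is a probability measure with atoms of mass at most $2^{2s-t}$. From now on we discard all patterns of $\omega$-measure zero. Define
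$$x_C=\frac{b(C)}{r\,\omega(C)}\in\mathbb{R}^r.$$
This is the conditional expectation on $C$, under $\omega$, of the random vector $b(\sigma)/(r\omega(\sigma))$, which has mean zero and $\ell_1$-norm one. For patterns $C$ of size at most $L$ we thus have
$$z_U(C)=r\,\omega(C)\,(c_U\cdot x_C)\qquad\text{and}\qquad|c_U\cdot x_C|\le1.\tag{1}$$

*Step 2.* The *energy* of a partition into patterns is $\sum_C\omega(C)\|x_C\|^2$, with the Euclidean norm. It lies in $[0,1]$. Splitting $C$ on a coordinate increases the energy by $\sum_{C'}\omega(C')\|x_{C'}-x_C\|^2$, summed over the resulting parts $C'$. Let $\omega(C)\gamma(C)$ be the largest such increase over all coordinates.

Start with $\{\Sigma\}$, and in each round split every part on its best coordinate. One of the first $L$ rounds gains at most $1/L$. Let $\mathcal C$ be the partition at the start of that round, and let $\varepsilon=L^{-1/2}$. Then $\mathcal C$ has at most $2^L$ parts, each a pattern of size less than $L$, and
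$$\sum_{C\in\mathcal C}\omega(C)\gamma(C)\le\varepsilon^2.$$
Call $C\in\mathcal C$ *good* if $\gamma(C)\le\varepsilon$ and $\omega(C)\ge4^{-L}$, and *bad* otherwise. The bad parts have total measure at most $\varepsilon+2^{-L}\le2\varepsilon$.

By (1), the bound $\|c_U\|\le\sqrt r$, and the Cauchy–Schwarz inequality,
$$\frac1{2r}=\sum_{C\in\mathcal C}\omega(C\cap\Lambda_U)\,(c_U\cdot x_{C\cap\Lambda_U})\le\sum_{C\in\mathcal C}\omega(C)\max(0,c_U\cdot x_C)+\varepsilon\sqrt r.$$
The bad parts contribute at most $2\varepsilon$ to the last sum. Since $\varepsilon=\Theta(t^{-1/4})$ and $r\le(\log t)^q$, we obtain for every $U$ that
$$\sum_{C\text{ good}}\omega(C)\max(0,c_U\cdot x_C)\ge\frac1{4r}.\tag{2}$$

*Step 3.* For a good part $C$, consider the coordinates that take one value with probability at least $3/4$ under $\omega(\cdot\mid C)$. Let $\widehat C$ be the pattern that fixes them to these values. The atoms of $\omega(\cdot\mid C)$ have mass at most $2^{2s-t+2L}\le2^{3s-t}$, so its entropy is at least $t-3s$. A coordinate fixed by $\widehat C$ has entropy less than $5/6$, and every other coordinate has entropy at most $1$. By subadditivity of entropy, $\widehat C$ has size at most $18s$.

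Suppose that $\widehat C\not\subseteq U$. Then some coordinate fixed by $U$ takes the opposite value with conditional probability more than $1/4$. Let $C'$ be the part of $C$ where it does so. As $C'$ is disjoint from $U$, we have $z_U(C')\le0$, and hence $c_U\cdot x_{C'}\le0$ by (1). Also $\|x_{C'}-x_C\|^2\le4\gamma(C)\le4\varepsilon$. For good $C$ we conclude that
$$\widehat C\not\subseteq U\quad\Longrightarrow\quad c_U\cdot x_C\le2\sqrt{r\varepsilon}.\tag{3}$$

*Step 4.* Let $x^*=\sum_{C\text{ bad}}\omega(C)x_C$. By (1), $|c_U\cdot x^*|\le2\varepsilon$ for every $U$. Define the point set and the Minkowski sum of segments
$$X=\{0,x^*\}\cup\{x_C\mid C\text{ good}\},\qquad Z=[0,x^*]+\sum_{C\text{ good}}[0,\omega(C)x_C].$$
The generators of $Z$ sum to zero, so $Z=-Z$. Furthermore $Z\subseteq2\,CH(X)$, and $Z$ and $X$ have the same linear span. In this span, take the ellipsoid $\mathcal E$ of Fact 12(a), and apply Fact 12(b) with $\mathcal E/2$ as the unit ball. We obtain $X'\subseteq X$ with $|X'|\le2r$ and $Z\subseteq12r^{5/2}\,CH(X')$.

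By (2), for every $U$ some point of $Z$ has inner product at least $1/(4r)$ with $c_U$. Hence some $x\in X'$ satisfies $c_U\cdot x\ge1/(48r^{7/2})$. For large $t$ this exceeds both $2\varepsilon$ and $2\sqrt{r\varepsilon}$. So $x\notin\{0,x^*\}$, and by (3) every good $C$ with $x_C=x$ has $\widehat C\subseteq U$. Choosing one such $C$ for each point of $X'\setminus\{0,x^*\}$, we find that the patterns $\widehat C$ form the required cover. ∎

**Theorem 14.** *Fix $j\ge0$. For all sufficiently large $t$ and all integers $s$ with $\log t\le s\le t$,*
$$R_j(t,s)=\begin{cases}\Theta(t/s)&\text{if }j=0,\\[2pt] \Theta\bigl((t/s)^{j+1}+(t/s)^j\log t\bigr)&\text{if }j\ge1.\end{cases}$$

*Proof.* A pattern of size at most $s$ contains at least $2^{t-s}$ groups, and both sides of a task in $\mathcal F_j$ are patterns of size $q$. The upper bound therefore follows by applying Lemma 3 to the $q$-cover of Lemma 9.

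Lemma 11 gives $R_j(t,s)=\Omega(K^q)$, which suffices if $j=0$ or $K\ge\log t$. Otherwise $q\ge2$ and $s>t/\log t$. Let $r=R_j(t,s)$. If $r>(\log t)^q$, then $r>K^{q-1}\log t$. If not, then Lemma 13 and Lemma 9 with $s'=18s$ give $r=\Omega(K^{q-1}\log t)$. ∎

The lower bounds also hold for inputs in general position. Correct classification is defined by strict inequalities, so a classifier with few errors persists under small changes of $W$ and of the points. Since the $r$-dimensional subspaces form a compact set, one sufficiently small perturbation of the points works for all $W$.

## 5 Conclusion

If all labels are present, eliminating the linear separability of many properties costs no more than eliminating that of one. Extending this to all subclasses defined by a bounded number of protected properties costs logarithmically many projections. Our lower bounds also carry a warning for practice. After so few projections, a linear classifier may still be correct on all but an exponentially small fraction of the data, and Theorem 14 gives the price of ruling this out.

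Two questions remain open. We have not determined $R_j(t,s)$ when $s$ is much smaller than $\log t$. Furthermore, the exact lower bound of Theorem 7 uses a dimension exponential in $k$. What is the exact number of projections when $d$ is prescribed?

## A Omitted proofs

**Proof of Lemma 5.** Let $u=k-t$, and write points as $(x,y)\in\mathbb{R}^D\times\mathbb{R}^u$. Since $D\ge t$, we can fix a surjection $\varphi\colon\{1,\dots,D\}\to\{1,\dots,t\}$. Set
$$\delta=\frac1{2D(u+1)},\qquad\eta=\frac{\delta}{4D(u+1)}.$$
For each label $(\sigma,\tau)\in\Sigma\times\{-1,1\}^u$, start with $m$ copies of the point with $x_\alpha=\sigma_{\varphi(\alpha)}$ and $y_l=\eta\tau_l$. If $\sigma_1=1$, we make two changes. First, we set $y_l=2\delta$ whenever $\tau_l=1$. Second, we divide the copies into $D$ possibly empty parts of size at most $\lceil m/D\rceil$, and in part $\beta$ we multiply $x_\beta$ by $1-\delta$. The coordinate $x_\alpha$ has the sign of $a_{\varphi(\alpha)}$, and $y_l$ has the sign of $a_{t+l}$. We take $H_{t+l}=\{y_l=0\}$.

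A separation preserving direction has the form $(w,0)$. If $w_\alpha=0$, then $x_\alpha$ is a classifier without errors. If $\varphi(\alpha)=\varphi(\beta)$ and $w_\alpha w_\beta<0$, then so is $|w_\beta|x_\alpha+|w_\alpha|x_\beta$. We may therefore assume that there is a $\xi\in\Sigma$ such that each $w_\alpha$ has sign $\xi_{\varphi(\alpha)}$. Negating $w$ if necessary, we have $\xi_1=1$. Define
$$z_\alpha=\xi_{\varphi(\alpha)}x_\alpha,\qquad g_\alpha=z_\alpha-\frac1D\sum_\beta z_\beta+\sum_ly_l-\frac{\delta}{2D}.$$
We claim that $g_\alpha$ is nonzero and has the sign of $z_\alpha$ at all points, except possibly in part $\alpha$ of the label $(\xi,(-1,\dots,-1))$. Note that $u\eta<\delta/(4D)$. There are four cases.

- If $\sigma\ne\pm\xi$, then the starting values $z_\beta\in\{-1,1\}$ are not all equal. For these values, $z_\alpha-\frac1D\sum_\beta z_\beta$ has the sign of $z_\alpha$ and absolute value at least $2/D$. All other contributions total at most $2(u+1)\delta=1/D$ in absolute value.
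- If $\sigma=-\xi$, then all $z_\beta$ equal $-1$, and $g_\alpha\le u\eta-\delta/(2D)<0$.
- If $\sigma=\xi$ and the point is not in part $\alpha$, then $g_\alpha\ge\delta/D-u\eta-\delta/(2D)>0$.
- If $\sigma=\xi$, the point is in part $\alpha$, and some $\tau_l=1$, then $g_\alpha\ge-\delta+\delta/D+2\delta-u\eta-\delta/(2D)>0$.

Now choose $\alpha$ to minimize $|w_\alpha|$. Along $(w,0)$, the function $g_\alpha$ has slope $|w_\alpha|-\frac1D\sum_\beta|w_\beta|\le0$, while $z_\alpha$ has positive slope. Hence $g_\alpha+\lambda z_\alpha$ is constant along $(w,0)$ for some $\lambda\ge0$. By the claim, $\xi_{\varphi(\alpha)}(g_\alpha+\lambda z_\alpha)$ classifies $a_{\varphi(\alpha)}$ with at most $\lceil m/D\rceil$ errors.

Over all $\xi$ and $\alpha$, the argument uses only finitely many strict inequalities at the points. It therefore remains valid when we perturb the copies into distinct points in general position. ∎

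**Proof of Lemma 9.** A set of $N$ independent uniformly random groups misses some pattern of size $q$ with probability at most $(2t)^q(1-2^{-q})^N$. Hence some set $T$ of $O(\log t)$ groups meets all of these patterns. Divide the coordinates into $O(K)$ blocks of size at most $\lfloor s/q\rfloor$. We use two kinds of patterns.

- For any $q$ blocks, we take the $2^q$ patterns that fix all coordinates in these blocks, with one common value per block.
- For any nonempty set of fewer than $q$ blocks and any $\sigma\in T$, we take the pattern that fixes the coordinates in these blocks as in $\sigma$. There are no such patterns if $q=1$.

All these patterns have size at most $s$, and their number is as claimed. A pattern of size $q$ whose fixed coordinates lie in distinct blocks contains a pattern of the first kind. Every other pattern of size $q$ contains one of the second kind.

For the lower bound, consider a $q$-cover with $N$ members of size at most $s'$. The case $q=2$ is Hansel's lemma [6], whose proof we recall. Let $n_i$ be the number of members that fix coordinate $i$. For each member, choose a sign independently and uniformly at random, and delete all coordinates that the member fixes to this sign. Any two coordinates are fixed to opposite signs by some member, so at most one coordinate survives. Hence $\sum_i2^{-n_i}\le1$, and convexity gives $Ns'\ge\sum_in_i\ge t\log t$.

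For $q>2$, some coordinate is fixed by at most $Ns'/t$ members. After removing this coordinate, these members form a $(q-1)$-cover on $t-1$ coordinates. By induction,
$$\frac{Ns'}{t}\ge\Bigl(\frac{t-q+2}{s'}\Bigr)^{q-2}\log(t-q+2),$$
and the bound follows. ∎
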